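\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\keta}{k_\eta}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Partial $\ell_1$ optimization in finite dimensions -- a proof by counting two rays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stojnic gave an exact formula for the probability that $\ell_1$ minimization with a partially known support fails on a Gaussian system of any given size. The derivations known to us rest on the conic Crofton formula. We give a short self-contained proof that uses no integral geometry. When two additional equations turn failure into success, they determine a wedge in a plane, and a wedge has two boundary rays. The expected number of these rays is a multiple of a single term of Stojnic's sum, so the formula follows by telescoping. The formula for the hidden partial $\ell_1$ is an immediate consequence.
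\end{abstract}

\noindent{\bf Index Terms: Partial $\ell_1$; exact failure probability; Gaussian polytopes; sparse recovery.}

\section{Introduction}

Let $A\in\R^{m\times n}$ with $m\le n$, let $\tilde x\in\R^n$ have $k$ nonzero entries, and put $y=A\tilde x$. To recover $\tilde x$ from $A$ and $y$, one would like to solve
\begin{equation}\label{eq:l0}
\min\|x\|_0\quad\text{subject to}\quad Ax=y,
\end{equation}
where $\|x\|_0$ is the number of nonzero entries. The usual relaxation minimizes $\|x\|_1$ instead. Its analysis through angles of polytopes was developed by Donoho \cite{Don}. We consider two variants that use prior information about $\supp(\tilde x)$.

Throughout, $\tilde x$ is fixed and $A$ has i.i.d.\ standard normal entries. The recovery events depend only on $\ker A$, so the results also hold whenever $\ker A$ is uniformly distributed among the subspaces of dimension $n-m$.

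\subsection{Partial $\ell_1$ -- definitions}

Suppose that a set $\Pi\subset\supp(\tilde x)$ of size $\keta<k$ is known. The \emph{partial} $\ell_1$, proposed by Vaswani and Lu \cite{VL}, is the program
\begin{equation}\label{eq:par}
\min\sum_{i\notin\Pi}|x_i|\quad\text{subject to}\quad Ax=y.
\end{equation}
It \emph{fails} if $\tilde x$ is not its unique solution. We denote the probability of failure by $p^{(p)}_{err}(k,m,n,\keta)$.

For $m>k$, the vector $\tilde x$ is almost surely the unique solution of \eqref{eq:l0}. Indeed, the support columns are linearly independent. Also, given any $k$ columns that omit a support column, $y$ has a density and so avoids their span. In this range, then, failure means that the solutions of \eqref{eq:l0} and \eqref{eq:par} differ.

Stojnic \cite[Theorem 2]{Sto} expressed $p^{(p)}_{err}$ as a sum of products of one-dimensional integrals (Theorem~\ref{thm:main} below). His proof applies the conic Crofton formula \cite{San,McM} to the cone of descent directions, lists the faces of that cone, and computes their internal and external angles with the help of \cite{Sto2}. The closest later result is due to Kabluchko and Seidel \cite[Theorem 3.2]{KS}, who found the probability that a symmetric Gaussian polytope contains a Gaussian point. Together with Lemma~\ref{lem:red} below, their theorem gives the shortest earlier route that we know. It too combines the Crofton formula with a computation of angles, as does the recent work of Schange \cite{Scha}. The elementary proof of the Crofton formula by Amelunxen and Lotz \cite{AL} (see also \cite{Schn}) in turn needs two further theorems, the kinematic formula and the conic Gauss--Bonnet relation.

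Here the three theorems just named are replaced by one count in a plane (Lemma~\ref{lem:two}), and the two angles appear directly as the probabilities of two independent events. We use only basic facts about convex polyhedra and Gaussian vectors, and Fourier inversion.

Several ingredients are borrowed. That a generic line meets the boundary of a convex body twice or not at all is the classical observation of Cauchy and Crofton. Counting facets of a random polytope one candidate at a time goes back to R\'enyi and Sulanke \cite{RS}. A reduction to planar cones appears, in combination with integral geometry, in Amelunxen and B\"urgisser \cite{AB}. The link between random null spaces and Gaussian convex hulls is standard \cite{GKZ}, and recurrences for absorption probabilities in other models appear in \cite{KT}. The Fourier evaluations in Section~\ref{sec:int} are also known \cite{Sto2,Scha}. Our contribution is to obtain the formula one term at a time, by applying the planar count to systems whose numbers of equations differ by two.

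Section~\ref{sec:par} treats the partial $\ell_1$, and Section~\ref{sec:hid} treats the following variant.

\subsection{Hidden partial $\ell_1$ -- definitions}

Suppose instead that one has a support estimate $\kappa$ with $|\kappa|=k$ and $|\kappa\cap\supp(\tilde x)|=\keta<k$. The \emph{hidden partial} $\ell_1$ considered in \cite{Sto} is
\begin{equation}\label{eq:hid}
\min\sum_{i\notin\kappa}|x_i|\quad\text{subject to}\quad Ax=y.
\end{equation}
We denote its failure probability by $p^{(hp)}_{err}(k,m,n,\keta)$.

\section{Partial $\ell_1$ -- finite dimensional analysis}\label{sec:par}

Permuting the columns of $A$ and changing their signs does not affect its law. We may therefore assume that $\tilde x_1,\dots,\tilde x_k>0$ and $\Pi=\{1,\dots,\keta\}$. Put
\[
s=k-\keta\ge1,\qquad N=n-k,\qquad p(m)=p^{(p)}_{err}(k,m,n,\keta).
\]
For $w\in\R^n$ and small $\delta>0$, moving from $\tilde x$ to $\tilde x+\delta w$ changes the objective of \eqref{eq:par} by exactly $\delta f(w)$, where
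\[
f(w)=\sum_{i=\keta+1}^{k}w_i+\sum_{i=k+1}^{n}|w_i|.
\]
Since the objective is convex,
\begin{equation}\label{eq:null}
\text{\eqref{eq:par} fails}\iff f(w)\le0\ \text{ for some nonzero } w\in\ker A.
\end{equation}

We restate this condition in terms of a random polytope. For $d\ge0$, take independent vectors $b\sim\mathcal N(0,I_d/s)$ and $a_1,\dots,a_N\sim\mathcal N(0,I_d)$, and set
\[
Q_d=\Big\{b+\sum_{i=1}^N z_ia_i:\ \|z\|_1\le1\Big\}\subset\R^d.
\]

\begin{lemma}[Failure condition]\label{lem:red}
For $k-1\le m\le n$ we have $p(m)=P(0\in Q_{m-k+1})$. For $m\le k-1$ we have $p(m)=1$.
\end{lemma}

\begin{proof}
Let $\sigma\in\R^k$ be the indicator vector of $\{\keta+1,\dots,k\}$, and let $L=\sigma^\perp\subset\R^k$. Split $A=[A_1\ A_2]$ after column $k$. Write $w=(v-\tau\sigma/s,\,z)$ with $v\in L$, $\tau\in\R$ and $z\in\R^N$, so that $f(w)=\|z\|_1-\tau$.

Let $m\ge k-1$. Then $A_1$ is almost surely injective on $L$. A vector $w$ as in \eqref{eq:null} must have $\tau>0$, because $\tau=0$ forces $z=0$ and then $v=0$. Scaling to $\tau=1$, we see that failure is equivalent to
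\[
-A_1\sigma/s+A_2z\in A_1L\quad\text{for some $z$ with }\|z\|_1\le1.
\]
The restriction $A_1|_L$, the vector $-A_1\sigma/s\sim\mathcal N(0,I_m/s)$ and the matrix $A_2$ are independent. Condition on $A_1|_L$ and project onto $(A_1L)^\perp$, which has dimension $m-k+1$. This gives the first claim. In particular $p(k-1)=1$, and deleting equations preserves failure.
\end{proof}

The boundary of a convex set has measure zero. Conditioning on the $a_i$ therefore shows that
\begin{equation}\label{eq:bd}
0\notin\partial Q_d\quad\text{almost surely.}
\end{equation}
In particular, on failure one can almost surely take $\|z\|_1<1$, so that $f(w)<0$. The treatment of ties in \eqref{eq:par} is thus immaterial.

We now compare $l-1$ equations with $l+1$ equations, where $k\le l\le n-1$. Put $j=l-k+1$, so that $1\le j\le N$. In $\R^{j+1}$ consider the polytope and the two-dimensional plane
\[
Q=Q_{j+1}=\conv\{b\pm a_1,\dots,b\pm a_N\},\qquad E=\{x:\ x_1=\dots=x_{j-1}=0\}.
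\]
Deleting the last two coordinates turns $Q$ into a copy of $Q_{j-1}$, which contains $0$ exactly when $Q$ meets $E$. By Lemma~\ref{lem:red},
\begin{equation}\label{eq:diff}
p(l-1)-p(l+1)=P(0\notin Q,\ Q\cap E\ne\emptyset).
\end{equation}

A \emph{selection} is a family $\{b+\varepsilon_ia_i\}_{i\in I}$, with $I\subset\{1,\dots,N\}$ and one sign $\varepsilon_i=\pm1$ for each $i\in I$. A selection $S$ of size $j$ almost surely spans a hyperplane through the origin. Call such a selection
\begin{itemize}
\item \emph{crossing} if $\conv S$ meets $E$;
\item \emph{supporting} if $Q$ lies in a closed half-space bounded by $\spn S$.
\end{itemize}

\begin{lemma}[Two rays]\label{lem:two}
Almost surely, the number of selections of size $j$ that are both crossing and supporting is $2$ if $0\notin Q$ and $Q\cap E\neq\emptyset$, and is $0$ otherwise.
\end{lemma}

\begin{proof}
The vectors of any selection have a joint density, and so do $b,a_1,\dots,a_N$. Hence, almost surely,
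\begin{enumerate}
\item[(a)] every selection of size at most $j+1$ is linearly independent;
\item[(b)] the span of every selection of size at most $j-1$ meets $E$ only in $0$;
\item[(c)] $b,a_1,\dots,a_N$ span $\R^{j+1}$.
\end{enumerate}
If $Q\cap E=\emptyset$, no selection is crossing. If $0\in Q$, then $0$ is an interior point by \eqref{eq:bd}, and no selection is supporting. In the remaining case, the cone $K$ generated by the vectors $b\pm a_i$ is full-dimensional, contains no line, and contains a nonzero point of $E$.

A supporting hyperplane $H$ of $K$ cannot contain $b$. Otherwise, since $b$ is the midpoint of every pair $b\pm a_i$, it would contain all the generators, contradicting (c). So the generators in $H$ form a selection, of size at most $j$ by (a). Consequently the facets of $K$ are exactly the positive hulls $\pos S$ of the supporting selections, and the smaller faces are generated by smaller selections. We must show that exactly two facets meet $E\setminus\{0\}$.

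Let $x\in E\cap\partial K$ be nonzero. By (b), $x$ lies in the relative interior of a facet $\pos S$, and hence in no other facet. Also $E\not\subset\spn S$, since a plane inside $\spn S$ would meet the span of $j-1$ members of $S$ nontrivially. Near $x$ the cone $K$ is a half-space, so $K\cap E$ is locally a half-plane with $x$ on its boundary. Near a point of $E\cap\operatorname{int}K$, on the other hand, $K\cap E$ fills $E$.

Thus $K\cap E$ is a two-dimensional cone containing no line, and $E\cap\partial K$ consists of its two boundary rays. Each ray lies in exactly one facet. No facet contains both, because together they span $E$.
\end{proof}

The number of selections of size $j$ is
\begin{equation}\label{eq:c}
c^{(l)}=2^j\binom Nj=2^{l-k+1}\binom{n-k}{n-l-1}.
\end{equation}
Permutations and sign changes of the $a_i$ show that all of them behave alike. From now on let $S=\{u_1,\dots,u_j\}$ with $u_i=b+a_i$, and let $U$ be the matrix with these columns. Taking expectations in Lemma~\ref{lem:two} and using \eqref{eq:diff}, we get
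\begin{equation}\label{eq:count}
2\big(p(l-1)-p(l+1)\big)=c^{(l)}\,P(S\text{ is crossing and supporting}).
\end{equation}
The crossing event will produce the internal angle of \cite{Sto}, and the supporting event the external angle. Note that $s+j=l+1-\keta$ and $N-j=n-l-1$.

\subsection{Internal angles}\label{sec:int}

With $\erfi(x)=\frac2{\sqrt\pi}\int_0^xe^{r^2}dr$, we have
\begin{equation}\label{eq:psi}
\psi(t):=\sqrt{\frac2\pi}\int_0^\infty e^{-r^2/2-\ii tr}\,dr=e^{-t^2/2}\Big(1-\ii\erfi\frac t{\sqrt2}\Big),
\end{equation}
because both expressions solve $\psi'=-t\psi-\ii\sqrt{2/\pi}$ with $\psi(0)=1$.

\subsubsection{Determining $\phi_{int}^{(l)}$}

The rows of $U$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=I_j+\frac1s\mathbf 1\mathbf 1^T$ and $\det\Sigma=(s+j)/s$. The first $j-1$ rows therefore form a matrix $G\Sigma^{1/2}$ with $G$ standard Gaussian. The selection $S$ is crossing exactly when the kernel of this matrix contains a nonzero vector with nonnegative entries.

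Now $\ker G$ is a uniformly distributed line (all of $\R$ if $j=1$). Hence $\ker(G\Sigma^{1/2})=\Sigma^{-1/2}\ker G$ has the law of the line spanned by an $\mathcal N(0,\Sigma^{-1})$ vector, and
\[
P(S\text{ is crossing})=\frac{2}{(2\pi)^{j/2}}\sqrt{\frac{s+j}{s}}\int_{[0,\infty)^j}e^{-\|z\|_2^2/2}\,e^{-(z_1+\dots+z_j)^2/(2s)}\,dz.
\]
Insert $e^{-r^2/(2s)}=\sqrt{s/(2\pi)}\int_\R e^{-st^2/2-\ii tr}dt$ with $r=z_1+\dots+z_j$. The resulting integral converges absolutely, and the integrations over the $z_i$ separate. Each contributes $\psi(t)/2$, together with its factor $(2\pi)^{-1/2}$. So $P(S\text{ is crossing})=2\phi^{(l)}_{int}$, where
\begin{equation}\label{eq:int}
\phi^{(l)}_{int}=\frac{\sqrt{l+1-\keta}}{2^{l-k+1}\sqrt{2\pi}}\int_{-\infty}^\infty\Big(1-\ii\erfi\frac t{\sqrt2}\Big)^{l-k+1}e^{-(l+1-\keta)t^2/2}\,dt.
\end{equation}

\subsubsection{Determining $\phi_{int}^{(n)}$}

We also need the last two values of $p$. Let $g\sim\mathcal N(0,I_n)$ and put $\phi^{(n)}_{int}=P(f(g)\le0)$. For $m=n$ the kernel of $A$ is trivial, and for $m=n-1$ it has the law of the line $\R g$. The events $f(g)\le0$ and $f(-g)\le0$ can occur together only if $g_{\keta+1}+\dots+g_k=0$. Hence \eqref{eq:null} gives
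\begin{equation}\label{eq:end}
p(n)=0,\qquad p(n-1)=2\phi^{(n)}_{int}.
\end{equation}
By \eqref{eq:psi}, the variable $-f(g)$ has the integrable characteristic function $e^{-st^2/2}\psi(t)^N$. Fourier inversion for the interval $[0,x]$ yields
\begin{equation}\label{eq:top}
\phi^{(n)}_{int}=\lim_{x\to\infty}\frac1{2\pi}\int_{-\infty}^\infty\Big(1-\ii\erfi\frac t{\sqrt2}\Big)^{n-k}e^{-(n-\keta)t^2/2}\,\frac{1-e^{-\ii tx}}{\ii t}\,dt.
\end{equation}

\subsection{External angles}

Let $\theta$ be a unit normal to $\spn S$, chosen as a measurable function of $U$. The selection $S$ is supporting exactly when the numbers $\langle\theta,b\pm a_i\rangle$ are all nonnegative or all nonpositive, that is, when
\[
|\langle\theta,a_i\rangle|\le|\langle\theta,b\rangle|\quad\text{for all }i.
\]
For $i\le j$ this holds automatically, since $\langle\theta,u_i\rangle=0$. To handle $i>j$, put
\[
h=b-\frac{u_1+\dots+u_j}{s+j}=\frac{sb-a_1-\dots-a_j}{s+j}.
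\]
Then $\langle\theta,b\rangle=\langle\theta,h\rangle$. The covariance of $h$ is $I/(s+j)$, and its cross-covariance with each $u_i$ is $(s\cdot\frac1s-1)I/(s+j)=0$. So the jointly Gaussian objects $U,h,a_{j+1},\dots,a_N$ are independent. Given $U$, the numbers $\sqrt{s+j}\,\langle\theta,b\rangle$ and $\langle\theta,a_i\rangle$, $i>j$, are therefore independent standard normals. Integrating over the first of them gives $P(S\text{ is supporting}\mid U)=2\phi^{(l)}_{ext}$, where
\begin{equation}\label{eq:ext}
\phi^{(l)}_{ext}=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-r^2/2}\bigg(\erf\frac{r}{\sqrt{2(l+1-\keta)}}\bigg)^{n-l-1}dr.
\end{equation}

Crossing is determined by $U$, while this conditional probability does not depend on $U$. The two events in \eqref{eq:count} are thus independent, and
\begin{equation}\label{eq:rec}
p(l-1)-p(l+1)=2c^{(l)}\phi^{(l)}_{int}\phi^{(l)}_{ext}\qquad(k\le l\le n-1).
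\end{equation}
Stojnic's formula is the sum of these identities.

\begin{theorem}[Exact failure probability of the partial $\ell_1$; Theorem 2 of \cite{Sto}]\label{thm:main}
Let $0\le\keta<k\le n$ and $1\le m\le n$. Let $A\in\R^{m\times n}$ have i.i.d.\ standard normal entries, or a uniformly distributed null space of dimension $n-m$. Fix any $\tilde x$ with $k$ nonzero entries and any $\Pi\subset\supp(\tilde x)$ of size $\keta$. Then
\begin{equation}\label{eq:main}
p^{(p)}_{err}(k,m,n,\keta)=2\sum_{\substack{m<l\le n-1\\ l-m\ \mathrm{odd}}}c^{(l)}\phi^{(l)}_{int}\phi^{(l)}_{ext}\;+\;2\phi^{(n)}_{int}\,\mathbf 1_{\{n-m\ \mathrm{odd}\}}.
\end{equation}
Here $c^{(l)}$, $\phi^{(l)}_{int}$ and $\phi^{(l)}_{ext}$ are given by \eqref{eq:c}, \eqref{eq:int} and \eqref{eq:ext} for $k-1\le l\le n-1$, the terms with $l<k-1$ are zero, and $\phi^{(n)}_{int}$ is given by \eqref{eq:top}.
\end{theorem}

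\begin{proof}
Identity \eqref{eq:rec} extends to $1\le l\le k-1$. For $l<k-1$ both sides vanish, by Lemma~\ref{lem:red}. For $l=k-1$ we have $c^{(l)}=\phi^{(l)}_{int}=1$, and the left side is
\[
P(0\notin Q_1)=P\big(|a_i|<|b|\text{ for all }i\big)=2\phi^{(k-1)}_{ext}.
\]
Now add \eqref{eq:rec} over $l=m+1,m+3,\dots$ with $l\le n-1$. The left sides sum to $p(m)-p(n)$ if $n-m$ is even, and to $p(m)-p(n-1)$ if $n-m$ is odd. Apply \eqref{eq:end}.
\end{proof}

\noindent{\bf Remark.} The statement above corrects three misprints in \cite{Sto}.
\begin{enumerate}
\item The last term of \eqref{eq:main} is printed there without the parity condition. That condition is present in the Crofton sum from which \cite{Sto} starts, and it is needed, as $p(n)=0$ shows.
\item The prefactor in \eqref{eq:ext} is printed as $(2\pi)^{-l/2}$.
\item In \eqref{eq:top}, an unspecified $l$ is printed in place of $n-\keta$.
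\end{enumerate}
The other differences are notational. In \cite{Sto}, the numbers $\phi^{(l)}_{int}$, $\phi^{(l)}_{ext}$ and $\phi^{(n)}_{int}$ are called $\phi_{int}(0,F_1^{(l,p)})$, $\phi_{ext}(F_1^{(l,p)},C_w^{(p)})$ and $\phi_{int}(0,C_w^{(p)})$, and the last carries the factor $\phi_{ext}(C_w^{(p)},C_w^{(p)})=1$. The function $\erf(r)$ is written as $\frac12\erfc(-r)-\frac12\erfc(r)$. The integral in \eqref{eq:top} is written as a principal value at $t=0$, where its integrand is bounded.

\section{Hidden partial $\ell_1$ -- finite dimensional analysis}\label{sec:hid}

As observed in \cite{Sto}, the hidden variant reduces to the case already treated.

\begin{theorem}[Exact failure probability of the hidden partial $\ell_1$; Theorem 4 of \cite{Sto}]
Let $A$ and $\tilde x$ be as in Theorem~\ref{thm:main}. Fix $\kappa$ with $|\kappa|=k$ and $|\kappa\cap\supp(\tilde x)|=\keta<k$. Then
\[
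p^{(hp)}_{err}(k,m,n,\keta)=p^{(p)}_{err}(2k-\keta,m,n,k),
\]
and the right side is given by \eqref{eq:main}.
\end{theorem}

\begin{proof}
Criterion \eqref{eq:null} holds for \eqref{eq:hid} with
\[
f(w)=\sum_{i\in\supp(\tilde x)\setminus\kappa}\sgn(\tilde x_i)\,w_i+\sum_{i\notin\supp(\tilde x)\cup\kappa}|w_i|.
\]
This function does not change if the zero entries of $\tilde x$ inside $\kappa$ are replaced by ones. After that replacement the support has size $2k-\keta$ and contains $\kappa$. Then \eqref{eq:hid} is the partial $\ell_1$ with $\Pi=\kappa$.
\end{proof}

\section{Conclusion}

The proof gives a direct meaning to each part of Stojnic's formula. The term $2c^{(l)}\phi^{(l)}_{int}\phi^{(l)}_{ext}$ is the probability that the first $l-1$ equations do not suffice for recovery and the first $l+1$ do. In this term, $c^{(l)}$ counts the candidate facets, $2\phi^{(l)}_{int}$ is the probability that a candidate meets a fixed plane, and $2\phi^{(l)}_{ext}$ is the probability that it is in fact a facet. The index advances in steps of two because the count takes place in a plane, where every wedge has the same number of boundary rays.

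\end{document}
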